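\documentclass{article}
\usepackage{array,amsfonts,amsmath,amssymb,amsthm,enumitem,hyperref}
\usepackage[utf8]{inputenc}
\usepackage[parfill]{parskip}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{strategy}{Strategy}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\sloppy

\title{\Large{\textbf{A FINITE CRITERION FOR THE PROBLEMS OF COVER AND SAMUELS}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary writes $n$ distinct real numbers and chance deals them. A player who sees some of them makes a bounded number of finite choices, for a payoff which depends on the numbers only through their order. In the games of Cover and Diamond, reading the numbers beats merely comparing them, on every input. In googol with $n \geq 3$, the adversary has a distribution which makes reading useless. We prove that, in every game of this kind, each of these two possibilities is decided by finitely many explicit linear programs. In particular we obtain, for each fixed $n$ and each rank-dependent loss, a finite necessary and sufficient criterion in Samuels' problem on the existence of noninformative exchangeable sequences. The main step is a theorem on linear equations among marginals of measures on sorted tuples: if every unknown can avoid ties with positive mass, then ties can be avoided altogether. As applications, we show that a noninformative sequence exists for the expected rank with $n = 5$, and we find all orders for which a small bonus gives Diamond's game a saddle point.
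\end{abstract}

\section{Introduction}
\begin{quote}
Player 1 puts $n$ different numbers on $n$ slips, and the slips are dealt at random. Player 2 uncovers some of them, taking decisions as he goes. What he earns depends on his decisions and on the order of the slips, and on nothing else.

Is it worth anything to Player 2 to \textit{read} the numbers, over and above comparing them? Or can Player 1 make it worth \textit{exactly nothing}?
\end{quote}

The known answers vary from game to game. Cover \cite{Cover} showed that reading one of two numbers always helps in guessing which is larger, and asked whether this generalizes. Diamond \cite{Diamond} showed that reading always helps in guessing the successive relative ranks of $n$ numbers. In the game of googol, on the other hand, Player 1 has a distribution against which reading is useless, by Silverman and N\'adas \cite{SN} for $n = 3$ and by Gnedin \cite{Gnedin94} for all $n \geq 3$. In Gnedin's game of two piles \cite{Gnedin16}, the answer depends on whether the piles have equal size.

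Samuels posed the question for optimal stopping: given a loss $q$ which depends on the rank of the selected number, is there an exchangeable sequence without ties whose values give no advantage over its relative ranks? The closest earlier work is that of Gnedin and Krengel \cite{GK}, who call such a sequence \textit{$q$-noninformative}. They gave necessary and sufficient conditions for a given distribution to have this property. Extending a result of Hill \cite{Hill}, they showed that for every $n > 1$ some losses admit no such distribution, and that the expected rank admits none when $n$ is even. We know of no general criterion for existence.

The approximate version of the question has a uniform answer. Gravin, Sun, and Tang \cite{GST} showed that in every such game Player 1 can make the advantage of reading arbitrarily small (see also Ferguson \cite{Ferguson} for googol, and the Ramsey argument of Moran, Snir, and Manber \cite{MSM}). The question above is therefore whether the game has a saddle point.

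We answer it for all finite games of this kind. Replace the numbers by labels from $\{1, \ldots, n\}$, allowing labels to coincide. The condition that reading be useless becomes a finite linear system. Theorem \ref{main} says that Player 1 can make reading useless in the original game exactly when this system has a nonzero solution in which each nonzero unknown puts \emph{some} mass on distinct labels, the law of the $n$ labels being among the nonzero unknowns. The same system decides whether Player 2 can profit on every input; if he can, then $n - 1$ of Cover's random thresholds suffice. Theorem \ref{samuels} is the resulting criterion for Samuels' problem. These criteria treat one game at a time, and their size is exponential in $n$ or larger. They can nonetheless be solved by hand in interesting cases, such as a version of Diamond's game with prizes, for all $n$ (Theorem \ref{prizes}). An appendix shows that there are games in which neither player succeeds, and that their payoffs form a null set.

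\subsection{The classical case of two slips}
Modify Cover's game so that a correct claim ``my number is the larger'' earns $1 + \epsilon$, and a correct claim ``my number is the smaller'' earns $1$. Let $\mu_1$ and $\mu_2$ be the laws of the smaller and the larger number. Reading is useless exactly when $\mu_1 \leq (1 + \epsilon)\mu_2$.

Suppose that the numbers are labels, and that the pairs $(1,1)$, $(1,2)$, $(2,2)$ have masses $p_{11}$, $p_{12}$, $p_{22}$. The inequality reduces to $p_{12} \leq \epsilon\, p_{11}$. For $\epsilon = 0$ it forces a tie, and this is Cover's paradox. For $\epsilon > 0$ it allows the labels to differ with a small probability. In that case there is also a solution with no ties, namely the pair $(-N-1, -N)$, where $P(N = i)$ is proportional to $(1+\epsilon)^{-i}$ for $i \geq 0$.

We will show that this passage, from occasionally distinct labels to always distinct numbers, is available in general. For $n \geq 3$ it cannot be made by taking all marginals of the same dimension to be nearly equal pointwise. Indeed, for $x_1 < x_2 < x_3$ we have $P(x_1 \leq t < x_3) = P(x_1 \leq t < x_2) + P(x_2 \leq t < x_3)$, so the three marginals on pairs are never within a factor less than $2$ of one another.

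\subsection{Notations and terminology}

We write $[n] = \{1, \ldots, n\}$, where $n \geq 2$. For $L \subset \R$, let $L^{(d)}$ be the set of weakly increasing $d$-tuples in $L$; the set $L^{(0)}$ is a single point. A tuple is \textit{strict} if its entries are distinct. For $S = \{s_1 < \cdots < s_k\} \subset [d]$ we put $\pi_S x = x_S = (x_{s_1}, \ldots, x_{s_k})$. Maps act on measures by taking images, and we abbreviate $\pi_S \mu$ to $\mu_S$. Measures are finite and Borel, and are nonnegative unless called signed. The total variation norm is $\| \cdot \|$, and the norm of a family is the sum of the norms of its members.

\begin{definition}
A measure on $L^{(d)}$ is \textit{separated} if it gives positive mass to the strict tuples. It is \textit{tie-free} if it gives no mass to the other tuples.
\end{definition}

\begin{definition}[Ordinal game]
Player 1 picks a strict $x \in \R^{(n)}$. Independently, chance picks a hidden element $\omega$ of a finite probability space. Player 2 then makes a bounded number of moves. After each move he receives a signal and is shown some of the numbers $x_i$, without their indices; these stay visible. The signal, the set of indices shown, and the final payoff are functions of $\omega$ and of the moves made. The \textit{position} of Player 2 records his moves, his signals, and the places which each new batch of numbers takes among those already visible. The position determines a finite set of available moves, which is empty when the game is over.
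\end{definition}

All the games mentioned above have this form, with $\omega$ the order of the slips. We assume, without loss of generality, that payoffs are nonnegative and that a last forced move shows all $n$ numbers.

Let $o$ be the initial position, and let $k(h)$ count the numbers visible at the position $h$. Let $H(h,a)$ be the set of positions which can follow the move $a$ at $h$. For $g \in H(h,a)$, let $\pi_g \colon \R^{(k(g))} \to \R^{(k(h))}$ delete the newly shown numbers. We call $\omega$ \textit{consistent} with $h$ if it produces $h$ when the moves recorded in $h$ are played. For a final position $z$, let $u(z)$ be the sum, over the $\omega$ consistent with $z$, of $P(\omega)$ times the payoff.

A \textit{strategy} $f$ consists of Borel maps $f_h$ from $\R^{(k(h))}$ to the distributions on the moves at $h$. Put $r_o = 1$ and $r_g(y) = r_h(\pi_g y) \cdot f_h(\pi_g y)(a)$ for $g \in H(h,a)$. The expected payoff of $f$ against $x$ is
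\begin{equation} \label{payoff}
U(f,x) = \sum_{z \text{ final}} u(z)\, r_z(x).
\end{equation}
We use this formula for tuples with ties as well. A \textit{rank strategy} is one in which each $f_h$ is constant. Its payoff does not depend on $x$, and we let $V$ be the largest such payoff.

\begin{definition}
A strategy $f$ is \textit{dominant} if $U(f,x) > V$ for every strict $x$. A measure $\mu$ on $\R^{(n)}$ is \textit{neutral} if $\int U(f,x)\, d\mu(x) \leq V \|\mu\|$ for every $f$. A \textit{noninformative distribution} is a neutral tie-free probability measure.
\end{definition}

No game has both a dominant strategy and a noninformative distribution.

\section{Results}

On $[n]^{(n)}$, the formula (\ref{payoff}) describes the following finite game.

\begin{quote}
The slips are ranked in advance, and Player 1 gives each a label between $1$ and $n$. Labels may repeat, but may not contradict the ranking. Player 2 plays as before, reading labels in place of numbers, and he is still told how the uncovered slips are ranked among themselves.

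Player 1 can make the labels useless by making them all equal. What matters is whether he can keep them useless while \textit{sometimes making them all different}.
\end{quote}

Neutrality is expressed by the usual equations of backward induction (in linear programming terms, the dual of the sequence form \cite{vS}). The unknowns are a measure $\mu$ on $n$-tuples, and measures $v_h$ and $e_{h,a}$ on $k(h)$-tuples:
\begin{equation} \label{bellman}
v_z = u(z)\,\mu \quad (z \text{ final}), \qquad v_h = e_{h,a} + \sum_{g \in H(h,a)} \pi_g v_g \quad (a \text{ a move at } h), \qquad v_o = V \mu_{\varnothing}.
\end{equation}
One may think of $e_{h,a}$ as the regret caused by the move $a$. A solution \textit{on $L$} is one whose measures are carried by tuples in $L$. The solutions on $[n]$ form a polyhedral cone of finite dimension.

The following is Cover's strategy with more thresholds.

\begin{strategy} \label{thresholds}
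Player 2 fixes a mixed strategy for the finite game. He draws $n-1$ independent thresholds from a distribution with everywhere positive density. He gives each visible number the label $1 + i$, where $i$ counts the thresholds below it, and plays his mixed strategy on these labels.
\end{strategy}

Our main result is the following.

\begin{theorem} \label{main}
Consider any ordinal game on $n$ numbers.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A noninformative distribution exists if and only if \textup{(\ref{bellman})} has a solution on $[n]$ in which $\mu$ is separated and every other unknown is either zero or separated. In that case there is one with an almost everywhere positive density on $\R^{(n)}$.
\item A dominant strategy exists if and only if \textup{(\ref{bellman})} has no solution on $[n]$ in which $\mu$ is separated. In that case some instance of Strategy \ref{thresholds} is dominant.
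\end{enumerate}
\end{theorem}

\begin{remark} \label{algorithm}
Condition (b) is one linear program. To test (a), find by linear programming the unknowns which are separated in no solution on $[n]$, require them to vanish, and repeat until no new unknown is found. A solution as in (a) survives every round. Conversely, if $\mu$ survives, then adding one witness for each surviving unknown gives such a solution. Both conditions are thus decidable when the data are rational.
\end{remark}

\subsection{Removing ties}

The substance of Theorem \ref{main} lies in a statement which does not mention games. A \textit{marginal system} has finitely many unknown measures $\mu^i$, on tuples of lengths $d_i \leq n$, and finitely many equations
\begin{equation*}
(A\boldsymbol{\mu})_l := \sum_i \ \sum_{S \subset [d_i],\ |S| = k_l} a_{l,i,S}\, \pi_S \mu^i = 0,
\end{equation*}
with real coefficients and $k_l \leq n$. The system (\ref{bellman}) is an example.

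\begin{theorem} \label{ties}
For any marginal system, the following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is a solution on $\R$ in which every unknown is separated.
\item There is a solution on $[n]$ in which every unknown is separated.
\item There is a solution on $\R$ in which every unknown is absolutely continuous, with an almost everywhere positive density.
\end{enumerate}
\end{theorem}

A weakly increasing map $\phi$ acts on tuples entry by entry, and commutes with every $\pi_S$. Hence $A\phi = \phi A$, a fact we use throughout.

We will obtain (iii) by successive correction, as in the proof of the open mapping theorem. At each step the error is discretized on a fine grid, cancelled there, and the correction is smoothed. It is essential that the cost of the cancellation not grow with the grid. The next two lemmas provide this. The alternating sum in the first is modeled on the normalization of simplicial modules.

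\begin{lemma} \label{preimage}
There is a constant $C_1$, depending only on $A$ and $n$, with the following property. For every finite $L \subset \R$ and every signed family $\boldsymbol{\nu}$ on $L$, there is a signed family $\boldsymbol{\nu}'$ on $L$ with $A\boldsymbol{\nu}' = A\boldsymbol{\nu}$ and $\|\boldsymbol{\nu}'\| \leq C_1 \|A\boldsymbol{\nu}\|$.
\end{lemma}
\begin{proof}
Some constant $C_0$ works whenever $|L| \leq n+1$, since up to isomorphism this concerns finitely many linear maps in finite dimension.

For general $L$, put $t_0 = \min L$, and let $T(y)$ be the set of entries of the tuple $y$ other than $t_0$. Say that a signed family has \textit{height} at most $r$ if all its members are carried by tuples with $|T(y)| \leq r$. For $T = \{t_1 < \cdots < t_r\} \subset L \setminus \{t_0\}$ and $I \subset T$, define a weakly increasing map $L \to T \cup \{t_0\}$, and an operator on signed measures, by
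\begin{equation*}
\phi_{T,I}(x) = \begin{cases} t_{i-1} & \text{if } x = t_i \in I, \\ \max\{t_i \mid t_i \leq x\} & \text{if } x \notin I, \end{cases} \qquad \qquad \partial_T = \sum_{I \subset T} (-1)^{|I|} \phi_{T,I}.
\end{equation*}
We make two observations about a point mass $\delta_y$.
\begin{itemize}
\item If some $t \in T$ is not an entry of $y$, then $\partial_T \delta_y = 0$. Indeed, for $t \notin I$ the maps $\phi_{T,I}$ and $\phi_{T,I \cup \{t\}}$ differ only at $t$.
\item If $T(y) = T$, then $\partial_T \delta_y - \delta_y$ has height at most $r-1$. Indeed, $\phi_{T,\varnothing}$ fixes $y$, while for $I \neq \varnothing$ the tuple $\phi_{T,I}(y)$ omits $\max I$.
\end{itemize}

Let $w = A\boldsymbol{\nu}$ have height at most $r$. For $|T| = r$, let $w_T$ be the part of $w$ on tuples with $T(y) = T$. The first observation gives $\partial_T w = \partial_T w_T$, which has norm at most $2^r \|w_T\|$. On the other hand $\partial_T w = A \partial_T \boldsymbol{\nu}$, and $\partial_T \boldsymbol{\nu}$ is a family on the set $T \cup \{t_0\}$. For $r \leq n$ it follows that $\partial_T w$ has a preimage of norm at most $C_0 2^r \|w_T\|$. Thus $\sum_{|T| = r} \partial_T w$ has a preimage of norm at most $C_0 2^r \|w\|$.

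The remainder $w - \sum_{|T| = r} \partial_T w$ lies in the image of $A$, and has norm at most $(1 + 2^r)\|w\|$. By the second observation it has height at most $r-1$, which for $r = 0$ means that it vanishes. Applying this step for $r = n, n-1, \ldots, 0$ proves the lemma.
\end{proof}

\begin{lemma} \label{positive}
Assume \textup{(ii)}. There is a constant $C$ such that, for every finite $L$ and every signed family $\boldsymbol{\nu}$ on $L$, some \emph{nonnegative} family $\boldsymbol{\rho}$ on $L$ has $A\boldsymbol{\rho} = -A\boldsymbol{\nu}$ and $\|\boldsymbol{\rho}\| \leq C\|A\boldsymbol{\nu}\|$.
\end{lemma}
\begin{proof}
Scale the solution $\boldsymbol{\xi}$ given by (ii) so that each $\xi^i$ has mass at least $1$ at some strict tuple $z^i$. Because $z^i$ is strict, for each $y \in L^{(d_i)}$ there is a weakly increasing $\phi_{i,y} \colon [n] \to L$ which takes $z^i$ to $y$. Then $\phi_{i,y}\boldsymbol{\xi}$ is a solution whose $i$th member has mass at least $1$ at $y$. With $\boldsymbol{\nu}'$ from Lemma \ref{preimage}, put
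\begin{equation*}
\boldsymbol{\rho} = -\boldsymbol{\nu}' + \sum_{i,y} \left| (\nu')^i(y) \right| \phi_{i,y}\boldsymbol{\xi}.
\end{equation*}
This family is nonnegative, and $C = C_1(1 + \|\boldsymbol{\xi}\|)$ works.
\end{proof}

For the smoothing we need tuples whose order statistics are nearly indistinguishable in norm. Integer tuples of this kind are due to Gravin, Sun, and Tang \cite[Lemma 2.4]{GST}. We include a short proof along the lines of \cite{MSM}.

\begin{lemma} \label{osi}
For every $\eta > 0$ there is a random $Z \in (0,1)^{(n)}$, with a density, such that the laws of $Z_S$ and $Z_{S'}$ are within $\eta$ in norm whenever $|S| = |S'|$, and the law of $Z_1$ is within $\eta$ of the uniform law.
\end{lemma}
\begin{proof}
We claim that for large $M$ some tie-free probability measure $\theta$ on $[M]^{(n)}$ has $\sum_S \|\theta_S - \theta_{[|S|]}\| \leq \eta$. Otherwise, the minimax theorem gives functions $G_S$, with values in $[-1,1]$, such that $\sum_S \left( G_S(x_S) - G_S(x_{[|S|]}) \right) > \eta$ for every strict $x$. If $M$ is large in terms of $n$ and $\eta$, Ramsey's theorem gives a strict $x$ such that each $G_S$ varies by at most $2^{-n}\eta$ on the subtuples of $x$ of length $|S|$. This is a contradiction.

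Take independent variables $Y$ with law $\theta$, $D$ uniform on $\{0, \ldots, N\}$, and $\zeta_1, \ldots, \zeta_n$ uniform on $(0,1)$. Put $Z_i = (Y_i + D - \zeta_i)/(M+N)$. The tuple $Z_S$ arises from $Y_S$ by a randomization which depends only on $|S|$, and this gives the first property. Given $Y_1$, the variable $Z_1$ is uniform on an interval of length $(N+1)/(M+N)$. This gives the second property for large $N$.
\end{proof}

Now cut $(0,1)$ into $m$ equal cells, and let $\Phi \colon (0,1) \to [m]$ name the cell of a point. Place in each cell an independent rescaled copy of the tuple $Z$ of Lemma \ref{osi}, taken with accuracy $\eta/n$. Given $y \in [m]^{(d)}$, $d \leq n$, replace the entries equal to $i$, say $b$ of them, by the first $b$ coordinates of the copy in cell $i$, and do so for each $i$. Let $K\delta_y$ be the law of the result, and extend $K$ linearly.

The operator $K$ preserves positivity and mass, and its values are absolutely continuous. Since a tuple meets at most $n$ cells, we have
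\begin{align}
\|\pi_S K\rho - K\pi_S \rho\| &\leq \eta \|\rho\| && \text{for all signed } \rho \text{ and all } S, \label{K1} \\
\|K\delta_y - \operatorname{Unif}(\Phi^{-1}y)\| &\leq \eta && \text{for all strict } y. \label{K2}
\end{align}
Here $\Phi^{-1}y$ is a cube of side $1/m$. Consequently, for a fixed absolutely continuous signed measure $w$ on $(0,1)^{(d)}$,
\begin{equation} \label{K3}
\|K\Phi w - w\| \leq \eta\|w\| + o(1) \qquad (m \to \infty).
\end{equation}
Indeed, the set of tuples with two entries in one cell has $|w|$-mass tending to zero. On the remaining cubes, (\ref{K2}) shows that $K\Phi w$ is within $\eta\|w\|$ of the measure obtained by averaging the density of $w$ over each cube. These averages converge in $L^1$.

\begin{proof}[Proof of Theorem \ref{ties}]
Clearly (iii) implies (i). Assume (i), with solution $\boldsymbol{\mu}$. There are countably many weakly increasing maps $\R \to [n]$ with rational jump points, and every strict tuple of length at most $n$ stays strict under one of them. So for each $i$ one of these maps, $\phi_i$, makes $\phi_i \mu^i$ separated. The solution $\sum_i \phi_i \boldsymbol{\mu}$ proves (ii).

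Assume (ii). Let $\alpha = \sum |a_{l,i,S}|$, take $C$ from Lemma \ref{positive}, and fix $\eta = 1/(4 + 4\alpha C)$. Let $\boldsymbol{\mu}$ be any absolutely continuous family on $(0,1)$ whose error $w = A\boldsymbol{\mu}$ is nonzero. Lemma \ref{positive}, applied to $\Phi\boldsymbol{\mu}$, gives $\boldsymbol{\rho} \geq 0$ on $[m]$ with $A\boldsymbol{\rho} = -\Phi w$ and $\|\boldsymbol{\rho}\| \leq C\|w\|$. Then
\begin{equation*}
A(\boldsymbol{\mu} + K\boldsymbol{\rho}) = (w - K\Phi w) + (AK\boldsymbol{\rho} - KA\boldsymbol{\rho}).
\end{equation*}
By (\ref{K1}) and (\ref{K3}), the right side has norm at most $(1 + \alpha C)\eta\|w\| + o(1)$, which is at most $\|w\|/2$ for large $m$.

We can therefore halve the error by adding a nonnegative absolutely continuous family of norm at most $C\|w\|$. Start with Lebesgue measure for each unknown and repeat this step, stopping if the error vanishes. The additions are summable in $L^1$. The limit is an absolutely continuous solution on $(0,1)$, all of whose densities are at least $1$. An increasing diffeomorphism $(0,1) \to \R$ carries it to a solution as in (iii).
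\end{proof}

\subsection{Proof of the main theorem}

Suppose that $\mu$, $v_h$, $e_{h,a}$ satisfy the first two groups of equations in (\ref{bellman}), with the $e_{h,a}$ possibly signed. For any strategy $f$ and any non-final $h$,
\begin{equation*}
\int r_h \, dv_h = \sum_a \int r_h(y) f_h(y)(a) \, de_{h,a}(y) + \sum_a \sum_{g \in H(h,a)} \int r_g \, dv_g.
\end{equation*}
Summing over $h$ gives
\begin{equation} \label{telescope}
\int U(f,x) \, d\mu(x) = \|v_o\| - \sum_{h,a} \int r_h(y) f_h(y)(a) \, de_{h,a}(y).
\end{equation}

\begin{lemma} \label{neutral}
A measure $\mu$ on $L^{(n)}$, where $L = [n]$ or $L = \R$, is neutral if and only if it is part of a solution of \textup{(\ref{bellman})} on $L$. If $\mu$ is also tie-free, then all the unknowns can be taken tie-free.
\end{lemma}
\begin{proof}
A solution gives neutrality by (\ref{telescope}). Conversely, put $v_z = u(z)\mu$, and recursively let
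\begin{equation} \label{maximum}
v_h = \max_a \sum_{g \in H(h,a)} \pi_g v_g,
\end{equation}
the maximum being that of densities with respect to a common dominating measure. This defines measures $e_{h,a} \geq 0$, and all these measures are tie-free if $\mu$ is. By (\ref{telescope}), no strategy earns more than $\|v_o\|$, and a strategy which always picks a maximizing move earns exactly $\|v_o\|$. If $\mu$ is neutral, this largest payoff is $V\|\mu\|$, which is the last equation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(a) By Lemma \ref{neutral}, a noninformative distribution is part of a solution on $\R$ in which each unknown is zero or separated. Strike the zero unknowns from the equations. Theorem \ref{ties}, applied to what remains, gives the required solution on $[n]$. Conversely, given such a solution on $[n]$, strike its zero unknowns. Theorem \ref{ties} gives a solution in which $\mu$ has a positive density. After normalization, $\mu$ is noninformative by Lemma \ref{neutral}.

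(b) The only strict tuple in $[n]^{(n)}$ is $x^* = (1, \ldots, n)$. Suppose that no solution on $[n]$ has $\mu(x^*) > 0$. The payoff (\ref{payoff}) is affine in each distribution $f_h(y)$, so neutrality on $[n]$ need only be tested against the finitely many pure strategies. By Lemma \ref{neutral}, the inequalities $\mu \geq 0$ and $\sum_x (U(f,x) - V)\mu(x) \leq 0$, for $f$ pure, imply $\mu(x^*) \leq 0$. Farkas' lemma then gives a mixture $\theta$ of pure strategies such that
\begin{equation*}
\sum_f \theta(f)\, U(f,x) \geq V \quad \text{for all } x \in [n]^{(n)}, \text{ with strict inequality at } x^*.
\end{equation*}
Use $\theta$ in Strategy \ref{thresholds}. Any strict real tuple receives the labels $x^*$ with positive probability, so its expected payoff exceeds $V$. This mixture of strategies is equivalent to a single strategy in our sense, by Kuhn's formula $\bar f_h(y)(a) = E[r_h(y) f_h(y)(a)] / E[r_h(y)]$, with an arbitrary value where the denominator vanishes. Indeed, that formula gives $\bar r_h = E[r_h]$ by induction.

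Suppose instead that a solution on $[n]$ has $\mu(x^*) > 0$, and that $f$ is dominant. Take $K$ with $m = n$, and apply (\ref{telescope}) to $K\mu$ and the $Kv_h$. By (\ref{K1}), the corresponding regrets are within $O(\eta)$ of the nonnegative measures $Ke_{h,a}$. Hence
\begin{equation*}
\int (U(f,x) - V) \, dK\mu(x) \leq O(\eta).
\end{equation*}
The integrand is bounded, and positive on strict tuples. Let $\gamma > 0$ be its mean on the cube $\Phi^{-1}x^*$. Since $K\mu$ is tie-free and $K\mu \geq \mu(x^*)K\delta_{x^*}$, the bound (\ref{K2}) shows that the integral is at least $\mu(x^*)\gamma - O(\eta)$. For small $\eta$ this is a contradiction.
\end{proof}

\subsection{Samuels' problem}

Here the $n$ numbers arrive in uniformly random order. Player 2 must stop at one of them, and loses $q(i)$ if it is the $i$th smallest. An exchangeable sequence without ties amounts to a tie-free law $\mu$ for the sorted numbers. The criterion takes a more explicit form in this setting.

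Let $\tau^*$ be the optimal rank rule, found by backward induction, which stops before time $n$ only when stopping is strictly better than continuing. It stops at the first time $k$ at which the relative rank lies in a certain set $J_k$, where $J_n = [n]$. Let $W_k(S)$ be the expected loss from passing the first $k$ numbers and then applying the sets $J_{k+1}, \ldots, J_n$, given that the first $k$ numbers have the set of ranks $S = \{s_1 < \cdots < s_k\}$. For $1 \leq j \leq k < n$, put
\begin{equation*}
c^{k,j}_S = \begin{cases} W_k(S) - q(s_j) & \text{if } j \in J_k, \\ q(s_j) - W_k(S) & \text{if } j \notin J_k, \end{cases} \qquad \qquad \nu^{k,j} = \sum_{|S| = k} c^{k,j}_S \mu_S.
\end{equation*}

\begin{theorem} \label{samuels}
Let $n \geq 2$, and let $q \colon [n] \to \R$ be arbitrary. A $q$-noninformative exchangeable sequence exists if and only if there is a measure $\mu$ on the finite set $[n]^{(n)}$, with $\mu(1, \ldots, n) > 0$, for which each $\nu^{k,j}$ is nonnegative and is either zero or separated. In that case there is such a sequence with an almost everywhere positive density.
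\end{theorem}
\begin{proof}
We first check that a tie-free law $\mu$ is noninformative if and only if every $\nu^{k,j} \geq 0$. (For conditions of this kind on a given distribution, see \cite{GK}.) It is enough to consider nonrandomized stopping rules $\tau$. Let $\tau_k$ follow $\tau$ through time $k$ and apply the sets $J_l$ afterwards, so that $\tau_0 = \tau^*$ and $\tau_{n-1} = \tau$.

The first $k$ observations are described by their order pattern $\sigma$, a permutation of $[k]$, and by their sorted tuple. Let $E_\sigma$ be the set of sorted tuples for which, under the pattern $\sigma$, the rule $\tau$ reaches time $k$ and there acts contrary to $J_k$. The pattern, the set $S$, the order of the later ranks among themselves, and the sorted $n$-tuple are independent. So the expected loss of $\tau_k$ exceeds that of $\tau_{k-1}$ by
\begin{equation*}
\frac{(n-k)!}{n!} \sum_{\sigma} \nu^{k,\sigma(k)}(E_\sigma).
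\end{equation*}
This proves sufficiency. For necessity, note that $J_l \neq [l]$ when $l < n$. Indeed, the loss from stopping at time $l$, averaged over relative ranks, is the mean of $q$, and continuing optimally costs no more than that. Hence for each $k$ and $j$, the rule $\tau^*$ reaches time $k$ under some pattern with $\sigma(k) = j$. If $\nu^{k,j}(E) < 0$, then deviating only at time $k$, under this pattern and on $E$, improves on $\tau^*$.

Now apply Theorem \ref{ties} as in the proof of Theorem \ref{main}(a), taking as unknowns $\mu$ and those $\nu^{k,j}$ which are nonzero.
\end{proof}

The criterion has $\binom{2n-1}{n}$ variables, and is tested as in Remark \ref{algorithm}. The following sufficient condition needs only $n$ parameters.

\begin{proposition} \label{gaps}
Consider finitely many real arrays $c = (c_S)$, each indexed by the $k$-subsets of $[n]$ for some $k \geq 1$ depending on the array. Suppose that there are $t_1 < \cdots < t_n$ such that
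\begin{equation} \label{gapcondition}
\sum_{S} c_S \prod_{b \in B} \left( t_{s_{b+1}} - t_{s_b} \right) > 0 \qquad \text{for each array and each } B \subset [k-1].
\end{equation}
Then some absolutely continuous probability measure $\mu$ on $\R^{(n)}$ has $\sum_S c_S \mu_S \geq 0$ for all the arrays.
\end{proposition}
\begin{proof}
An \textit{ascent} of $x$ is an index $i$ with $x_i < x_{i+1}$. On $[n]^{(n)}$, let $\mu(x)$ be the product of $\eta\,(t_{i+1} - t_i)$ over the ascents of $x$. Let $y \in [n]^{(k)}$ have ascent set $B$. Any $x$ with $x_S = y$ has an ascent in $\{s_b, \ldots, s_{b+1} - 1\}$ for each $b \in B$. Each choice of one ascent in each of these ranges, and of no others, gives exactly one such $x$. Therefore
\begin{equation*}
\mu_S(y) = \eta^{|B|} \prod_{b \in B} \left( t_{s_{b+1}} - t_{s_b} \right) + O\left( \eta^{|B|+1} \right).
\end{equation*}
For small $\eta > 0$, both $\mu$ and the measures $\sum_S c_S \mu_S$ are positive at every tuple. Take these as the unknowns in Theorem \ref{ties}.
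\end{proof}

\begin{remark}
This recovers Gnedin's solution of googol \cite{Gnedin94}. If $q(1) = 0$ and $q = 1$ elsewhere, then $c^{k,j}_S$ depends only on $s_1$. For $n \geq 3$ the rank rule is never indifferent, so that $\sum_S c^{k,j}_S > 0$. Take $t_{i+1} - t_i = 1/(n-i)$. For uniform $S$, the conditional mean of $t_{s_{b+1}} - t_{s_b}$ given $s_1, \ldots, s_b$ is
\begin{equation*}
\sum_{i = s_b}^{n-1} \frac{1}{n-i} \binom{n-i}{k-b} \Big/ \binom{n-s_b}{k-b} = \frac{1}{k-b}.
\end{equation*}
Integrating out the factors in (\ref{gapcondition}), from the largest $b$ down, leaves a positive multiple of $\sum_S c^{k,j}_S$. Since all the inequalities are strict, the conclusion extends to every loss sufficiently close to this one.
\end{remark}

The next result shows that the impossibility theorem of Gnedin and Krengel for even $n$ does not extend to $n = 5$.

\begin{proposition}
For $n = 5$ and $q(i) = i$, a noninformative exchangeable sequence exists.
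\end{proposition}
\begin{proof}
At times $k = 1,2,3,4$, stopping at relative rank $j$ costs $6j/(k+1)$, and continuing costs $\frac{41}{20}, \frac{21}{10}, \frac{12}{5}, 3$. So $J_1 = \varnothing$, $J_2 = J_3 = \{1\}$ and $J_4 = \{1,2\}$. The value $W_4(S)$ is the missing rank. In general, $W_{k-1}(S)$ is the mean of $\frac{1}{k}\left( \sum_{j \in J_k} s'_j + (k - |J_k|)W_k(S') \right)$ over the $k$-sets $S' \supset S$. This gives:
\begin{center}
\begin{tabular}{c|cccccccccc}
$S$ & 123 & 124 & 125 & 134 & 135 & 145 & 234 & 235 & 245 & 345 \\
$8W_3(S)$ & 24 & 22 & 20 & 21 & 19 & 17 & 20 & 18 & 16 & 15 \\ \hline
$S$ & 12 & 13 & 14 & 15 & 23 & 24 & 25 & 34 & 35 & 45 \\
$18W_2(S)$ & 39 & 38 & 36 & 34 & 41 & 39 & 37 & 40 & 38 & 36
\end{tabular}
\end{center}
We verify (\ref{gapcondition}) with $t_i = i$. For $k = 1$ it says that $3 > \frac{41}{20}$. For $k \geq 2$ we need only treat the two values of $j$ next to the cutoff, as the other arrays are entrywise larger. Each product in (\ref{gapcondition}) lies between $1$ and $G(S) = \prod_{b < k}(s_{b+1} - s_b)$. So it is enough that the first row below exceed the second. The arrays for $k = 3$ and $k = 2$ have been multiplied by $8$ and $18$.
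\begin{center}
\begin{tabular}{c|cccccc}
$(k,j)$ & $(4,2)$ & $(4,3)$ & $(3,1)$ & $(3,2)$ & $(2,1)$ & $(2,2)$ \\ \hline
$\sum_{c_S > 0} c_S$ & 6 & 6 & 81 & 66 & 84 & 345 \\
$\sum_{c_S < 0} |c_S|\, G(S)$ & 4 & 4 & 9 & 32 & 82 & 3
\end{tabular}
\end{center}
Proposition \ref{gaps} now gives a tie-free law with every $\nu^{k,j} \geq 0$.
\end{proof}

\subsection{Diamond's game with prizes}

In the game of \cite{Diamond}, the slips are turned in uniformly random order. Before each slip after the first is turned, Player 2 guesses its relative rank, and he wins only if all his guesses are right. We describe an order $\sigma$ by its Lehmer code, in the form $(j_1, \ldots, j_n)$, where the $k$th number is the $j_k$th smallest of the first $k$.

Let $\Gamma(\sigma, \epsilon)$ be the game in which a win pays $1 + \epsilon$ if the order is $\sigma$, a win pays $1$ otherwise, and a loss pays nothing. For $\epsilon \geq 0$ we have $V = (1+\epsilon)/n!$. Diamond's theorem gives a dominant strategy when $\epsilon = 0$. For $n = 2$, we saw that any bonus destroys it. For larger $n$ this depends on $\sigma$.

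\begin{definition}
The order $\sigma$ is \textit{steady} if $j_k - 1 \leq j_l \leq j_k + (l-k) + 1$ for all $k < l$. Equivalently, neither the number $j_k - 1$ of smaller predecessors nor the number $k - j_k$ of larger predecessors ever falls two or more below an earlier value.
\end{definition}

\begin{theorem} \label{prizes}
If $\sigma$ is steady, then $\Gamma(\sigma,\epsilon)$ has a noninformative distribution for every $\epsilon > 0$. If $\sigma$ is not steady, then $\Gamma(\sigma,\epsilon)$ has a dominant strategy for every $0 \leq \epsilon \leq \frac{1}{2}$.
\end{theorem}

Every order is steady for $n \leq 3$. For $n \geq 4$, any order with $j_3 = 3$ and $j_4 = 1$ is not.

\begin{proof}
Let $S_k$ be the set of ranks of the first $k$ slips under $\sigma$. Thus $S_n = [n]$, and $S_k$ is $S_{k+1}$ without its $j_{k+1}$th element. Both parts concern the inequalities
\begin{equation} \label{chain}
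\mu_S \leq \lambda\, \mu_{S_k} \qquad \text{for all } 1 \leq k < n \text{ and all } S \subset S_{k+1} \text{ with } |S| = k.
\end{equation}
Given $t_1 < \cdots < t_n$, the \textit{gaps} of a set $S$ are the successive differences of $t_S$.

\textit{The steady case.} We first find integers $p_2, \ldots, p_n$ with
\begin{equation*}
p_2 = 1, \qquad p_{k+1} - p_k \in \{0,1\}, \qquad j_k \in \{p_k, p_k + 1\}.
\end{equation*}
Put $\ell_2 = 1$ and $\ell_i = j_i - 1$ for $i \geq 3$, and let $p_k = \max_i \left( \ell_i - \max(i-k, 0) \right)$. The increments are $0$ or $1$, and $p_k \geq \ell_k$. We have $p_2 = 1$ because $j_i \leq i$, and $p_k \leq j_k$ by steadiness.

Let $\alpha_2$ be the word with the single letter $2$. Obtain $\alpha_{k+1}$ from $\alpha_k$ by inserting the letter $k+1$ so that it occupies place $p_{k+1}$. The new letter is adjacent to the letter $k$. Hence each $\alpha_k$ increases up to place $p_k$ and then decreases, and
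\begin{equation*}
\alpha_k(b) = \min\left( \alpha_{k+1}(b), \alpha_{k+1}(b+1) \right).
\end{equation*}
For small $\delta > 0$, choose $t$ with $t_{b+1} - t_b = \delta^{\alpha_n(b)}$. We claim that the $b$th gap of $S_k$ is $\delta^{\alpha_k(b)}(1 + O(\delta))$. This follows by downward induction: the element removed from $S_{k+1}$ is an endpoint of its smallest gap, so that gap is either discarded or absorbed by a much larger neighbor.

The $b$th gap of any $k$-subset of $S_{k+1}$ is at most the sum of gaps $b$ and $b+1$ of $S_{k+1}$. This sum is again $\delta^{\alpha_k(b)}(1 + O(\delta))$. So for any $\lambda > 1$ and small $\delta$, Proposition \ref{gaps} applies, and gives a tie-free probability measure satisfying (\ref{chain}). We take $\lambda^n = 1 + \epsilon$.

Form the measures (\ref{maximum}). Let $h$ be a position with $k \geq 1$ slips turned and no wrong guess. We claim that $n!\, v_h \leq (1+\epsilon)\mu_{S_k}$ if the code so far agrees with that of $\sigma$, and that $n!\, v_h \leq \lambda^{n-k}\mu_{S_k}$ otherwise. This is clear for $k = n$. For $k < n$, a guess $j$ has just one successor in which it is right, and the map $\pi_g$ for that successor deletes the $j$th coordinate. It takes $\mu_{S_{k+1}}$ to $\mu_{S_k}$ if $j = j_{k+1}$, and to a measure at most $\lambda\mu_{S_k}$ in any case. The claim follows by downward induction. Thus $\|v_o\| \leq V$, and $\mu$ is noninformative by (\ref{telescope}).

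\textit{The other case.} Let $0 \leq \epsilon \leq \frac{1}{2}$, and suppose that there is no dominant strategy. We show that $\sigma$ is steady. Theorem \ref{main}(b) gives a neutral separated $\mu$ on $[n]^{(n)}$.

Let Player 2 guess the code of $\sigma$, except that he guesses $j \neq j_{k+1}$ for slip $k+1$ when the visible tuple is $y$. Let $S$ be $S_{k+1}$ without its $j$th element. Because $S_{k+1}$ is determined by $j_{k+2}, \ldots, j_n$, this change gains $\left( \mu_S(y) - (1+\epsilon)\mu_{S_k}(y) \right)/n!$. So (\ref{chain}) holds with $\lambda = \frac{3}{2}$.

Put $t_i = \int x_i \, d\mu$. These numbers increase strictly, as $\mu$ is separated. Write $g_1, \ldots, g_k$ for the gaps of $S_{k+1}$, write $g'_1, \ldots, g'_{k-1}$ for those of $S_k$, and now let $j = j_{k+1}$. Then $g'_b$ equals $g_b$, $g_b + g_{b+1}$, or $g_{b+1}$, according as $b \leq j-2$, $b = j-1$, or $b \geq j$. Integrate $y_{b+1} - y_b$ against (\ref{chain}), with $S$ omitting element $b+1$ of $S_{k+1}$. This gives $g_b + g_{b+1} \leq \frac{3}{2} g'_b$, whence
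\begin{equation} \label{valley}
g_{b+1} \leq g_b/2 \quad (1 \leq b \leq j-2), \qquad \qquad g_b \leq g_{b+1}/2 \quad (j \leq b \leq k-1).
\end{equation}

Say that a set \textit{rises from} $i$ if its gaps of index at least $i$ increase strictly. By (\ref{valley}), the set $S_{k+1}$ rises from $j_{k+1}$, and it can rise from $i$ only if $i \geq j_{k+1} - 1$. Moreover, if $S_{k+1}$ rises from $i$, then so does $S_k$. The only comparison in doubt occurs when $i = j-1$ and $j \leq k-1$, and there
\begin{equation*}
g'_{j-1} = g_{j-1} + g_j < 2g_j \leq g_{j+1} = g'_j.
\end{equation*}
For $2 \leq k < l$, it follows that $S_k$ rises from $j_l$, and so $j_l \geq j_k - 1$. For $k = 1$ this is trivial. Reversing the order of the real line replaces each $j_k$ by $k + 1 - j_k$, and gives the other inequality in the definition of steadiness.
\end{proof}

\appendix
\section{The third case}

The two conditions of Theorem \ref{main} leave room for games which have neither a noninformative distribution nor a dominant strategy. In such a game, reading helps against every distribution, but no one strategy helps against all inputs. Here is an example.

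\begin{quote}
Player 1 picks $x_1 < x_2 < x_3 < x_4$. Chance picks one of seven equally likely tickets. Four are winning, and bear the index pairs $23$, $23$, $34$, $14$. Three are losing, and bear $13$, $24$, $24$. Player 2 is shown the two numbers named on the ticket, but not the ticket. He may bet one unit, at even odds, that it is winning.
\end{quote}

\begin{proposition}
This game has no noninformative distribution and no dominant strategy.
\end{proposition}
\begin{proof}
The best rank strategy always bets. So $\mu$ is neutral exactly when
\begin{equation*}
\nu = 2\mu_{23} + \mu_{34} + \mu_{14} - \mu_{13} - 2\mu_{24} \geq 0.
\end{equation*}
For bounded and strictly increasing $F$, expanding shows that $\int (F(y_2) - F(y_1)) \, d\nu = 0$. If $\mu$ were noninformative, then $\nu$ would be a tie-free probability measure, and this integral would be positive.

On the other hand, the separated measure $\mu = \delta_{1234} + \delta_{1223} + \delta_{2334} + \delta_{1124}$ on $[4]^{(4)}$ has $\nu = 2\delta_{22} + 2\delta_{33} \geq 0$. By Lemma \ref{neutral} and Theorem \ref{main}(b), no strategy is dominant.
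\end{proof}

Such games are exceptional.

\begin{theorem}
Fix all the rules of an ordinal game except its payoffs. For Lebesgue-almost every vector $u = (u(z))$, the game has either a noninformative distribution or a dominant strategy.
\end{theorem}
\begin{proof}
Fix a pure rank strategy $f^*$. Let $N$ be the set of strictly positive vectors $u$ for which $f^*$ is an optimal rank strategy and neither alternative holds. By Theorem \ref{main} and the Tarski--Seidenberg theorem, $N$ is semialgebraic, and so measurable. As there are finitely many choices of $f^*$, it is enough to show that $N$ is null.

Call a pair $(h,a)$ \textit{deviant} unless $f^*$ can reach $h$ and plays $a$ there. Let $\beta(h)$ count the deviant pairs on the path to $h$. Let $P(z)$ be the probability that $\omega$ is consistent with $z$, and put $u_t(z) = u(z) - t\beta(z)P(z)$.

Let $u \in N$. Theorem \ref{main}(b) gives a solution of (\ref{bellman}) on $[n]$ with $\mu$ separated. By (\ref{telescope}) with $f = f^*$, we have $e_{h,a} = 0$ for every pair which is not deviant. Let $\kappa_h$ be the sum of $P(\omega)\mu_{S(h,\omega)}$ over the $\omega$ consistent with $h$, where $S(h,\omega)$ is the set of visible indices. This measure is separated, and
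\begin{equation*}
\kappa_z = P(z)\mu, \qquad \qquad \kappa_h = \sum_{g \in H(h,a)} \pi_g \kappa_g \quad \text{for every move } a.
\end{equation*}

Let $t > 0$ be such that $u_t$ is strictly positive. Passing from $u$ to $u_t$ raises no payoff and preserves that of $f^*$, so $V$ is unchanged. Subtract $t\beta(h)\kappa_h$ from each $v_h$, and add $t\kappa_h$ to $e_{h,a}$ for each deviant pair. The result satisfies (\ref{bellman}) for $u_t$. Each regret is nonnegative, and is zero or separated. By those equations each new $v_h$ is at least a positive multiple of a marginal of $\mu$, so it too is nonnegative and separated. Theorem \ref{main}(a) gives a noninformative distribution, and hence $u_t \notin N$.

If the vector $(\beta(z)P(z))$ is zero, this shows that $N$ is empty. Otherwise every line in that direction meets $N$ at most once, and $N$ is null by Fubini's theorem.
\end{proof}

\end{document}
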